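\documentclass[10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\reals}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{\LARGE\bf A Short Proof of the Breeden--Panagou Theorem on\\
Control Barrier Functions Under Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Breeden and Panagou: if an admissible control law generates unique trajectories, and the supremum of a constraint function along them is finite and differentiable in the initial state, then this supremum is a Zeroing Control Barrier Function (ZCBF) for the given compact control set. The proof joins an inequality of Squires et al.\ to a standard first-order estimate. It uses no maximizing times, case distinctions, or sensitivities of the flow. It also covers discontinuous control laws, for which we show by example that the key step of the earlier direct proofs can fail. For continuous laws, it is not simpler than the argument of Squires et al. We also prove the companion theorem on constant control authority from one polynomial identity.
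\end{abstract}

\section{Introduction}

Control Barrier Functions (CBFs) reduce safety to an affine inequality on the control input \cite{Ames}. When the input is bounded, one must show that this inequality has an admissible solution. A construction designed for this purpose \cite{Squires18} fixes an admissible law $u^*$, called an evading maneuver, and lets $H(x)$ be the supremum of the constraint function along the trajectory that $u^*$ generates from $x$. Breeden and Panagou \cite[Thm.~1]{BP} state that $H$ is a ZCBF whenever these trajectories are unique and $H$ is finite and differentiable. They do not assume that $u^*$ is continuous. Indeed, the law in their first simulation minimizes a linear function over a box, and so it is discontinuous.

Several proofs are available. The one in \cite{BP} distinguishes whether the supremum is attained at time zero, at a positive time, or never. It differentiates the flow with respect to the initial state, and then assembles $\dot H$ from the derivatives at all maximizing times. A robust version in \cite{BP2} takes $u^*$ locally Lipschitz in the state. The proof in \cite[Thm.~1]{So} starts from a quoted Hamilton--Jacobi equation for $H$. The simplest proof we know, and the closest to ours, is that of Squires et al.\ \cite[Thm.~2]{Squires}, stated for locally Lipschitz $u^*$ and continuously differentiable $H$. They observe that $H$ is monotone along the maneuver and apply the chain rule. The proofs in \cite{BP,So,Squires} all pass through the inequality
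\begin{equation}
	\dot H(x,u^*(x)) \leq 0 \,. \label{eq:old}
\end{equation}
For discontinuous laws, with the dynamics holding almost everywhere in time, \eqref{eq:old} can be false even though the hypotheses of \cite[Thm.~1]{BP} hold.

This paper proves the theorem under its original hypotheses in two steps, without using \eqref{eq:old}. Neither step is a new technique. The first is the monotonicity observation of \cite{Squires}. The second bounds the motion along the maneuver below by the least rate that any admissible input can achieve. This is the usual necessity argument of viability theory and dynamic programming \cite{Aubin,Bardi}; see \cite{Hirsch} for a related characterization of nonsmooth CBFs. Here it takes one display, and no result from those theories is invoked.

The proof is simpler than the one in \cite{BP}, and is the simplest we know that covers the whole statement. If $u^*$ is continuous, however, the argument of \cite{Squires} applies unchanged, and we have not found a simpler one for that case. We also shorten the proof of \cite[Thm.~2]{BP}, and then give an example in which \eqref{eq:old} fails for the control law suggested in \cite{BP}.

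\section{Preliminaries}

\subsection{Notation}

Gradients are row vectors, $L_f h = \nabla h\, f$ and $L_g h = \nabla h\, g$ are Lie derivatives, and $L_f^i$ is the $i$-fold iterate of $L_f$, with $L_f^0 h = h$. We write $\alpha\in\mathcal K$ when $\alpha:\reals\to\reals$ is strictly increasing and vanishes at zero. The symbols $O(\tau)$ and $o(\tau)$ refer to $\tau\downarrow 0$.

\subsection{Model and Problem Formulation}

The system is
\begin{equation}
	\dot x = f(x) + g(x)u \,, \quad x\in\reals^n,\; u\in U \,, \label{eq:model}
\end{equation}
where $f$ and $g$ are continuous and $U\subset\reals^m$ is nonempty and compact. A constraint function $h:\reals^n\to\reals$ defines the safe set $S \triangleq \{x \mid h(x)\leq 0\}$. For a differentiable function $H$, put $\dot H(x,u) \triangleq \nabla H(x)\big(f(x)+g(x)u\big)$.

\begin{definition} \label{def:zcbf}
	A function $H$, differentiable on a set $C$, is a \textnormal{ZCBF} on $C$ for the control set $U$ if some $\alpha\in\mathcal K$ satisfies
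	\begin{equation}
		\inf_{u\in U} \dot H(x,u) \leq \alpha(-H(x)), \quad \forall x\in C \,. \label{eq:zcbf}
	\end{equation}
\end{definition}

\noindent This is \cite[Def.~2]{BP}, with the relaxation from continuous differentiability to differentiability made there.

Fix any law $u^*:\reals^n\to U$. A \textit{solution} under $u^*$ is a locally absolutely continuous curve $y:[0,\infty)\to\reals^n$ with $\dot y = f(y)+g(y)u^*(y)$ at almost every time. Other notions of solution are covered by Remark~\ref{rem:solutions}. The two hypotheses of \cite{BP} are as follows.

\begin{assumption} \label{as:unique}
	Exactly one solution under $u^*$, denoted $y_x$, starts from each $x\in S$.
\end{assumption}

\begin{assumption} \label{as:diff}
	The function
	\begin{equation}
		H(x) \triangleq \sup_{t\geq 0} h(y_x(t)) \label{eq:H}
	\end{equation}
	is finite and differentiable at every $x\in S$.
\end{assumption}

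\noindent We use the first-order expansion of $H$ only along points of $S$. Let $S_H \triangleq \{x\in S \mid H(x)\leq 0\}$. This is the entire zero sublevel set of $H$, because $H\geq h$ wherever \eqref{eq:H} is defined.

\begin{problem}
	Verify \eqref{eq:zcbf} on $S_H$ directly from Assumptions~\ref{as:unique}--\ref{as:diff}, with no further regularity of $u^*$ or of its flow.
\end{problem}

\section{Methodologies}

\subsection{General Case} \label{sec:general}

The idea is that following the maneuver cannot increase $H$, so it is impossible that every admissible input increases $H$. There is no need to identify a particular input that works.

\begin{theorem}[{\cite[Thm.~1]{BP}}] \label{thm:main}
	Under Assumptions~\ref{as:unique}--\ref{as:diff}, $\min_{u\in U}\dot H(x,u)\leq 0$ for all $x\in S_H$. Hence $H$ is a ZCBF on $S_H$ for the control set $U$, with any $\alpha\in\mathcal K$.
\end{theorem}

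\begin{proof}
	Fix $x\in S_H$ and write $y=y_x$. Since $H(x)\leq 0$, the curve $y$ stays in $S$. By uniqueness, the solution from $y(\tau)$ is $y(\tau+\cdot)$, so for all $\tau\geq 0$,
	\begin{equation}
		H(y(\tau)) = \sup_{t\geq\tau} h(y(t)) \leq H(x) \,. \label{eq:tail}
	\end{equation}

	Let $p=\nabla H(x)$ and $\ell(z) = \min_{u\in U} p\big(f(z)+g(z)u\big)$. As $f,g$ are continuous and $U$ is compact, $\ell$ is continuous and $\dot y$ is essentially bounded on $[0,1]$. Thus $y(\tau)-x=O(\tau)$, and expanding $H$ at $x$ gives
	\begin{align}
		0 &\geq H(y(\tau))-H(x) = \int_0^\tau p\,\dot y(t)\,dt + o(\tau) \nonumber\\
		&\geq \int_0^\tau \ell(y(t))\,dt + o(\tau) = \tau\,\ell(x) + o(\tau) \,. \label{eq:rate}
	\end{align}
	Dividing by $\tau$ and letting $\tau\downarrow 0$, we obtain $\min_{u\in U}\dot H(x,u) = \ell(x) \leq 0 \leq \alpha(-H(x))$.
\end{proof}

The proof does not ask whether, when, or how often the supremum is attained. It also uses neither the relative degree nor the smoothness of $h$. The next two remarks are not needed for Theorem~\ref{thm:main}; they address other readings of \cite{BP}.

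\begin{remark} \label{rem:solutions}
	The proof is the same if Assumption~\ref{as:unique} refers to classical or to Filippov solutions. Both classes are closed under time shifts and consist of locally Lipschitz curves whose velocities lie almost everywhere in the convex hull of $f(y)+g(y)U$. Hence $p\,\dot y\geq\ell(y)$ still holds almost everywhere.
\end{remark}

\begin{remark}
	For continuously differentiable $u^*$, \cite[Rem.~1]{BP} imposes one input constraint for each time $t_c$ that maximizes $h(y_x(\cdot))$. The time shift shows that these constraints are jointly feasible, even without Assumption~\ref{as:diff}. Let $u^*$ be continuous at $x\in S_H$, and let $\varphi(z) = h(y_z(t_c))$ be differentiable at $x$. Then
	\begin{equation*}
		\varphi(y_x(\tau)) = h(y_x(t_c+\tau)) \leq \varphi(x) \,,
	\end{equation*}
	and $y_x$ has right derivative $f(x)+g(x)u^*(x)$ at zero. Therefore $\dot\varphi(x,u^*(x))\leq 0$, and the input $u^*(x)$ does not depend on $t_c$.
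\end{remark}

\subsection{Special Case of Constant Control Authority}

The second construction in \cite{BP} replaces the predicted constraint values by a polynomial. We treat it separately because the maximum of this polynomial need not be differentiable in $x$.

Suppose that $f,g,h$ are $r$ times continuously differentiable and that $L_gL_f^ih\equiv 0$ for $0\leq i\leq r-2$. Suppose also that, for some constant $a_{max}>0$, the set
\begin{equation*}
	\boldsymbol\mu(x) \triangleq \{u\in U \mid L_f^rh(x) + L_gL_f^{r-1}h(x)u = -a_{max}\}
\end{equation*}
is nonempty for every $x\in S$. Let $U' \triangleq \bigcup_{x\in S}\boldsymbol\mu(x)$, and define
\begin{gather}
	P(t,x) \triangleq \sum_{i=0}^{r-1} \frac{t^i}{i!}L_f^ih(x) - \frac{t^r}{r!}a_{max} \,, \\
	H'(x) \triangleq \max_{t\geq 0}P(t,x) \,.
\end{gather}
The leading coefficient of $P(\cdot,x)$ is negative, so its set $t_c'(x)$ of maximizers on $[0,\infty)$ is nonempty and finite. Since $P(0,x)=h(x)$, the set $S_{H'} \triangleq \{x\mid H'(x)\leq 0\}$ lies in $S$. As in \cite{BP}, condition \eqref{eq:zcbf} for $H'$ is read with
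\begin{equation}
	\dot H'(x,u) \triangleq \max_{t\in t_c'(x)} \nabla_xP(t,x)\big(f(x)+g(x)u\big) \,. \label{eq:Hprimedot}
\end{equation}
This is the ordinary derivative wherever $H'$ is differentiable, because $H'-P(t,\cdot)$ has a minimum at $x$ for each $t\in t_c'(x)$.

\begin{theorem}[{\cite[Thm.~2]{BP}}] \label{thm:poly}
	Under the hypotheses of this subsection, $\dot H'(x,u)\leq 0$ for all $x\in S_{H'}$ and $u\in\boldsymbol\mu(x)$. Hence, in the sense of \eqref{eq:Hprimedot}, $H'$ is a ZCBF on $S_{H'}$ for either control set $U'$ or $U$.
\end{theorem}

\begin{proof}
	Let $u\in\boldsymbol\mu(x)$. The derivative of $L_f^ih$ at $x$ in the direction $f(x)+g(x)u$ is $L_f^{i+1}h(x)$ for $i\leq r-2$, and is $-a_{max}$ for $i=r-1$. Comparing coefficients gives
	\begin{equation}
		\nabla_xP(t,x)\big(f(x)+g(x)u\big) = \frac{\partial P}{\partial t}(t,x) \,.
	\end{equation}
	The right side is nonpositive at every maximizer of $P(\cdot,x)$ on $[0,\infty)$. Thus $\dot H'(x,u)\leq 0\leq\alpha(-H'(x))$ for any $\alpha\in\mathcal K$.
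\end{proof}

This is the computation of \cite{BP}, arranged so that the maximizer $t=0$ needs no separate argument.

\section{Case Study for a Discontinuous Maneuver}

In this section, we show that \eqref{eq:rate} cannot be replaced by the chain rule with input $u^*(x)$. Take $U=[-1,1]$, $h(x)=x_1$, and the smooth control-affine system
\begin{equation}
	\begin{aligned}
		\dot x_1 &= x_2 \,,\\
		\dot x_2 &= -e^{-x_3} + (x_2-1)^2(1+u) \,,\\
		\dot x_3 &= 1+u \,.
	\end{aligned}
\end{equation}
Here $L_gh\equiv 0$ and $L_gL_fh(x)=(x_2-1)^2$, so $h$ has relative degree two in the sense of \cite[Def.~1]{BP}. The maneuver suggested in \cite[Sec.~III-A]{BP} minimizes $L_gL_fh(x)u$ over $U$. Choosing the zero input when all inputs tie, this law is
\begin{equation}
	u^*(x) = \begin{cases} -1 & x_2\neq 1 \\ 0 & x_2 = 1 \end{cases} \,.
\end{equation}

We first check the hypotheses. Since $(x_2-1)^2(1+u^*(x))$ vanishes identically, every solution satisfies $\dot y_2=-e^{-y_3}<0$ almost everywhere. Thus $y_2=1$ at no more than one time, and $\dot y_3=0$ almost everywhere. The only candidate solution from $x$ is therefore
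\begin{equation*}
	y_x(t) = \big(x_1+x_2t-\tfrac12e^{-x_3}t^2,\;\; x_2-e^{-x_3}t,\;\; x_3\big) \,,
\end{equation*}
and this curve does satisfy the dynamics at all times but at most one. Maximizing its first component gives
\begin{equation}
	H(x) = x_1 + \tfrac12 e^{x_3}\max\{x_2,0\}^2 \,,
\end{equation}
which is continuously differentiable. So Assumptions~\ref{as:unique}--\ref{as:diff} hold.

Now let $\bar x=(-\tfrac12,1,0)$. Then $H(\bar x)=0$, $\nabla H(\bar x)=(1,1,\tfrac12)$, and $f(\bar x)+g(\bar x)u$ has components $(1,-1,1+u)$. Hence
\begin{equation}
	\dot H(\bar x,u) = \tfrac12(1+u) \,.
\end{equation}
The input $u^*(\bar x)=0$ gives $\dot H=\tfrac12>0=\alpha(-H(\bar x))$. It violates both \eqref{eq:old} and the barrier inequality, for every $\alpha\in\mathcal K$. The reason is that the initial velocity of $y_{\bar x}$ differs from $f(\bar x)+g(\bar x)u^*(\bar x)$. As Theorem~\ref{thm:main} guarantees, an admissible input with $\dot H\leq 0$ still exists, namely $u=-1$.

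\section{Conclusions}

We have proved the main theorem of \cite{BP}, under its uniqueness and differentiability hypotheses, from the two estimates \eqref{eq:tail} and \eqref{eq:rate}. This removes the three cases, the sensitivity of the flow, and the differentiation rule for a maximum from the original proof. For continuous maneuvers, the argument of \cite{Squires} is already at least as simple. For discontinuous maneuvers that argument can fail, because the maneuver's own input need not satisfy the barrier inequality, while the proof given here applies without change.

\end{document}
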